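# Testing Single Crossing without Ordered Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian decision maker with finitely many ordered states and actions is observed through her state conditional choice probabilities. Bhatt (2025) tests the joint hypothesis that her utility is single crossing and that her information is ordered by the monotone likelihood ratio. We remove the hypothesis on information and characterize the datasets consistent with strict single crossing alone. For full support data, a pairwise test is exact if and only if there are two states or at most three actions. With three states, the hypothesis is decided by one linear program. With any fixed number of states from four on, deciding it is NP-complete, and no test that examines a bounded number of actions at a time is exact. When ordered information is restored, we recover the monotone likelihood ratio characterization for strictly single crossing utilities, with no assumption on tie-breaking.

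---

An analyst who records how often each action is taken in each state sees neither the payoffs of the decision maker (DM) nor her signals. Economic theory often supplies a restriction on the payoffs. The most familiar is the *single crossing property* (SCP): once a higher action is worth taking, it remains so in higher states. Theory usually says less about the signals, which may come from several sources or from the DM's own perception.

Bhatt (2025, Theorem 1) restricts both. His theorem says that the data come from a single crossing utility and an information structure ordered by the *monotone likelihood ratio* (MLR) exactly when the data are MLR-ordered. A rejection by this test does not tell the analyst which hypothesis failed. For single crossing alone, his concluding discussion derives sign restrictions on payoffs in the two extreme states, but no characterization.

This paper determines what strict single crossing implies when information is arbitrary. A dataset is consistent with it if and only if the actions can be ranked state by state, in a single crossing way, so that no random relabelling of the chosen actions gives a stochastic dominance improvement. This characterization follows from linear duality. Our main work is to determine when the search over rankings can be avoided.

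The natural counterpart of the MLR test asks only that no pair of actions be MLR-ordered in the wrong direction. For full support data, this condition is exact with two states or with at most three actions, and in no other dimensions. With three states the rankings can still be eliminated, which leaves one linear program. With four states the problem is NP-complete. Thus, unless P = NP, no condition checkable in polynomial time can replace the MLR condition once the hypothesis on information is dropped.

**Related literature.** The setting is that of Caplin and Martin (2015), whose no improving action switches inequalities we use throughout. The closest paper is Bhatt (2025). The link between single crossing and likelihood ratios goes back to Karlin and Rubin (1956) and Athey (2002). Our duality argument is of the same kind as McLennan's (2002) welfare theorem for ordinal efficiency. The difficulty of the problem comes from the fact that sums of single crossing functions need not be single crossing, which is the subject of Quah and Strulovici (2012).

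Lazzati, Quah and Shirai (2018) test single crossing with an observed covariate, and Apesteguia, Ballester and Lu (2017) characterize single crossing random utility. Doval, Eilat, Liu and Zhou (2024) leave information unrestricted but take the utility as known. Echenique (2014) proves that testing separability of demand is hard. Elkind, Faliszewski, Lackner and Obraztsova (2015) prove hardness of completing partial rankings to a single crossing profile when the voters may be reordered. In our problem both orders are known and the number of states is fixed.

Section 1 gives the model and the main theorem. Section 2 treats the cases in which the pairwise test is exact, and Section 3 shows by example that there are no others. Section 4 proves the characterization and Section 5 proves hardness. Section 6 returns to ordered information, and Section 7 concludes.

## 1 The Model

### 1.1 Preliminaries

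The states are $\Theta=\{1,\dots,N\}$ and the actions are $A=\{1,\dots,M\}$, with $M,N\ge2$. The prior $\mu_0$ has full support. An information structure consists of finitely many signals $s$ with nonzero likelihood vectors $m_s=(\mu(s|\theta))_{\theta\in\Theta}$. A choice rule $C(a|s)$ is *optimal* for a utility $u:A\times\Theta\to\mathbb R$ if it uses only actions that maximize posterior expected utility. Write $u_a=u(a,\cdot)\in\mathbb R^N$.

**Definition 1.** A vector $d\in\mathbb R^N$ is *single crossing* if $d(\theta)\ge0$ implies $d(\theta')>0$ for all $\theta'>\theta$. A utility $u$ satisfies the *SCP* if $u_b-u_a$ is single crossing whenever $a<b$.

This is the strict single crossing property of Milgrom and Shannon (1994). Bhatt (2025) uses their weak version, in which each of $d\ge0$ and $d>0$ persists to higher states, and he assumes that every optimal action has positive probability. We use the strict version and let ties be broken arbitrarily.

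Some strictness is needed even with MLR-ordered information. Suppose there are two states and the DM observes the state. Actions 1 and 2 always pay 1, and action 3 always pays 0. She may choose action 1 with probability $1/3$ in the low state and $2/3$ in the high state, and action 2 otherwise. The weak property holds and every optimal action is used, but the data are not MLR-ordered. Section 7 returns to the weak version.

**Definition 2.** For $f,g\in\mathbb R^N_+$, write $f\succeq g$ if $f(\theta')g(\theta)\ge f(\theta)g(\theta')$ for all $\theta<\theta'$. A list of vectors is *MLR-ordered* if each is $\succeq$ all earlier ones. An information structure is MLR-ordered if its likelihood vectors can be listed in this way.

### 1.2 Data and rationalizability

A *dataset* $q$ specifies a distribution $q(\cdot|\theta)$ on $A$ for each state. We view it as a matrix with rows $q_a=q(a|\cdot)$. It has *full support* if all its entries are positive, and it is MLR-ordered if the list $q_1,\dots,q_M$ is.

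**Definition 3.** A dataset is *SC-rationalizable* if there are a utility satisfying the SCP, an information structure, and an optimal choice rule such that $q(a|\theta)=\sum_s\mu(s|\theta)C(a|s)$.

By the argument of Caplin and Martin (2015), recalled in Appendix A, this holds if and only if some $u$ with the SCP satisfies

$$q_a\cdot(u_a-u_b)\ge0\qquad\text{for all }a,b\in A.\tag{1}$$

We call such a $u$ a *solution*. Multiplying a column of $q$ by a positive number does not affect whether a solution exists. We may therefore work with matrices whose columns do not sum to one.

A *profile* is a family $(\trianglerighteq_\theta)_{\theta\in\Theta}$ of weak orders on $A$. It is *single crossing* if $b\trianglerighteq_\theta a$ implies $b\vartriangleright_{\theta'}a$ whenever $a<b$ and $\theta<\theta'$. The *upper sets* of $\trianglerighteq_\theta$ are the sets $\{b:b\trianglerighteq_\theta a\}$. A *switch* is a Markov kernel $\sigma$ on $A$. It produces the dataset $q^\sigma(b|\theta)=\sum_aq(a|\theta)\sigma(b|a)$.

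**Definition 4.** A switch is *improving* for a profile if $q^\sigma(U|\theta)\ge q(U|\theta)$ for every state $\theta$ and every upper set $U$ of $\trianglerighteq_\theta$, with at least one strict inequality. A *reversal* is a pair $a<b$ such that $q_a\succeq q_b$ and the two rows are linearly independent.

In statements about complexity, the entries of $q$ are rational numbers written in binary.

**Theorem 1.**

1. *A dataset is SC-rationalizable if and only if some single crossing profile has no improving switch.*
2. *An SC-rationalizable dataset has no reversal. The converse holds for all full support $M\times N$ datasets if and only if $N=2$ or $M\le3$.*
3. *For $N\le3$, SC-rationalizability is decidable in polynomial time. A full support dataset with $N=3$ fails to be SC-rationalizable if and only if some switch with $q^\sigma\ne q$ weakly lowers the distribution of actions in state 1, preserves it in state 2, and weakly raises it in state 3, in the sense of first order stochastic dominance.*
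4. *For every fixed $N\ge4$, deciding SC-rationalizability is NP-complete, even for full support datasets.*

## 2 The Case of Two States or at Most Three Actions

The necessity of the pairwise condition rests on a version of the classical preservation property of Karlin and Rubin (1956). We include the proof because the case of equality matters.

**Lemma 1.** *Let $d$ be single crossing, and let $f,g\in\mathbb R^N_+$ be nonzero with $f\succeq g$. If $f\cdot d\le0\le g\cdot d$, then $f$ and $g$ are proportional.*

*Proof.* Delete the states in which both $f$ and $g$ vanish. Since $g\cdot d\ge0$, there is a lowest remaining state $t$ with $d(t)\ge0$. Then $d<0$ below $t$ and $d>0$ above $t$. Every term on the left of

$$\sum_\theta d(\theta)\,[f(\theta)g(t)-g(\theta)f(t)]=g(t)\,(f\cdot d)-f(t)\,(g\cdot d)$$

is nonnegative, and the right side is nonpositive. Hence $f(\theta)g(t)=g(\theta)f(t)$ for all $\theta$. Since $(f(t),g(t))\ne(0,0)$, the vectors are proportional. ∎

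Applying the lemma to $d=u_b-u_a$, $f=q_a$ and $g=q_b$ shows that an SC-rationalizable dataset has no reversal. In small dimensions nothing more is required.

**Proposition 1.** *Suppose that $N=2$, or that $M\le3$ and $q$ has full support. If $q$ has no reversal, then it is SC-rationalizable.*

*Proof.* See Appendix B. ∎

To compare this with the MLR test, suppose that $q$ has full support and put $o_a(t)=q(a|t+1)/q(a|t)$. For nonproportional rows $a<b$, the MLR test requires $o_a(t)\le o_b(t)$ for *every* $t$. The absence of a reversal requires only $o_a(t)<o_b(t)$ for *some* $t$.

## 3 An Example

Consider the dataset $q$ below, whose columns are to be divided by $10$, $4$ and $12$.

| $a$ | $q_a$ | $(o_a(1),o_a(2))$ | $q^\sigma_a$ |
|---|---|---|---|
| 1 | $(3,1,4)$ | $(1/3,\,4)$ | $(3,\,1,\,3.5)$ |
| 2 | $(1,1,1)$ | $(1,\,1)$ | $(1.5,\,1,\,1.5)$ |
| 3 | $(4,1,5)$ | $(1/4,\,5)$ | $(3.5,\,1,\,4.5)$ |
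| 4 | $(2,1,2)$ | $(1/2,\,2)$ | $(2,\,1,\,2.5)$ |

The third column shows that no two rows are comparable under $\succeq$. So there is no reversal. By Proposition 1, any three of the rows are SC-rationalizable, although every pair fails the MLR test.

Arrange the actions on the path $2,4,1,3$. Let $\sigma$ move each action to each of its neighbours with probability $1/2$, and let the two ends stay put with the remaining probability. The last column shows the result. In state 1, mass moves from action 3 to action 2. State 2 is unchanged. In state 3, mass moves from 1 to 2 and from 3 to 4. By part 3 of Theorem 1, proved in the next section, the dataset is not SC-rationalizable.

Repeating the last row or the last column creates no reversal. It also creates no solution: for rows this is immediate, and for columns it is Lemma 4 in Appendix A. Thus the pairwise test is insufficient whenever $M\ge4$ and $N\ge3$. Together with Section 2, this proves part 2.

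## 4 Proof of the Characterization

### 4.1 Any number of states

We use the following form of Farkas' lemma (see Gale, 1960). For a real matrix $G$, either there is $\nu\gg0$ with $G\nu\le0$, or there is $\lambda\ge0$ with $\lambda'G\ge0$ and $\lambda'G\ne0$, but not both.

**Lemma 2.** *For each $\theta$, let $\mathcal U_\theta$ be a family of subsets of $A$. Exactly one of the following holds.*

- *(I) Some utility $u(a,\theta)=\sum_{U\in\mathcal U_\theta}\nu_{\theta,U}\mathbf 1_U(a)$, with every $\nu_{\theta,U}>0$, satisfies (1).*
- *(II) Some switch has $q^\sigma(U|\theta)\ge q(U|\theta)$ for all $\theta$ and all $U\in\mathcal U_\theta$, with at least one strict inequality.*

*Proof.* Let $G$ have the entry $q(a|\theta)[\mathbf 1_U(b)-\mathbf 1_U(a)]$ in row $(a,b)$ and column $(\theta,U)$. Then (I) is the first alternative. In the second, the rows $(a,a)$ of $G$ vanish. We may therefore scale $\lambda$ down and adjust the entries $\lambda_{aa}$ so that $\sigma(b|a)=\lambda_{ab}$ is a switch. Then $(\lambda'G)_{\theta,U}=q^\sigma(U|\theta)-q(U|\theta)$, so the second alternative is (II). ∎

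Fix a profile, and let $\mathcal U_\theta$ consist of the upper sets of $\trianglerighteq_\theta$. The utilities of the form in (I) are exactly those that represent the profile, up to adding a function of $\theta$, which does not affect (1). A utility has the SCP exactly when its profile is single crossing. This proves part 1.

It also shows that the problem is in NP. A profile is a certificate of polynomial size, and it can be checked by linear programming.

### 4.2 Three states

Let $u$ be a solution, let $a<b$, and put $d=u_b-u_a$. Then $q_a\cdot d\le0\le q_b\cdot d$. If $d(1)\ge0$, then $d$ is positive in all other states, so $q_a$ vanishes outside state 1. If $d(N)\le0$, then $d$ is negative in all other states, so $q_b$ vanishes outside state $N$. In particular, for full support data and any $N$,

$$u(\cdot,1)\text{ is strictly decreasing and }u(\cdot,N)\text{ is strictly increasing.}\tag{2}$$

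These are the sign restrictions noted by Bhatt (2025, Section 7), in strict form.

When $N=3$, condition (2) implies the SCP, whatever the payoffs in state 2. The solutions are thus described by the linear system (1)–(2). Apply Lemma 2 with

$$\mathcal U_1=\{\{1,\dots,k\}:k\in A\},\qquad\mathcal U_2=\{\{k\}:k\in A\},\qquad\mathcal U_3=\{\{k,\dots,M\}:k\in A\}.$$

Up to a function of $\theta$, the utilities of the form in (I) are those satisfying (2). In (II), the inequalities for state 2 must be equalities, since both distributions have mass one. This gives the test in part 3.

It remains to give a polynomial algorithm when $N=3$ and $q$ has zeros. Actions that are never chosen can be deleted. They can be restored one at a time, with payoffs below all existing payoffs.

Call a remaining action *low* if it is chosen only in state 1, and *high* if it is chosen only in state 3. If $a<b$ and $b$ is low, then $d(1)\ge0$, so $a$ is low. Hence the low actions must form an initial segment, and likewise the high actions a final segment. Reject if this fails.

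Otherwise the low and high actions can also be deleted. To restore a low action below all existing ones, give it the largest existing payoff in state 1 and sufficiently negative payoffs in states 2 and 3. This preserves the SCP and (1), because any existing low action already has the largest payoff in state 1. High actions are restored symmetrically. For the actions that are neither low nor high, the first paragraph again gives (2), so one linear program decides the question.

The case $N=2$ is covered by Section 2. This proves part 3.

## 5 Proof of Hardness

By Lemma 4 it suffices to take $N=4$. We reduce from graph 3-colourability, which is NP-complete (Garey, Johnson and Stockmeyer, 1976).

The idea is as follows. By (2), the points $(-u(a,1),u(a,4))$ trace an increasing path in the plane. Four special actions force this path to run almost horizontally to a corner and then almost vertically. Other actions impose inequalities between distances from the corner. Single crossing in the two middle states forces certain pairs of distances to differ by a large factor, without determining which is larger. Orders of magnitude then serve as colours.

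### 5.1 Constructing the dataset

Take a simple graph with $n\ge1$ vertices and $m$ edges, and write each edge as an ordered pair $e=(v,v')$. Put

$$L=10^7,\qquad B=2L,\qquad K=3L,\qquad J=2n+m,\qquad\tau=K^{-3J}/600.$$

**Blocks.** A *block* is a set of consecutive actions, one of which is its *core*. For each vertex $v$ and each edge $e$ there are *left* blocks $v^-,e^-$ and *right* blocks $v^+,e^+$. There is one more right block $O$, whose core is called $\gamma$.

Give the $2n$ vertex blocks and the $m$ edges distinct indices $j\in\{1,\dots,J\}$. The two blocks of an edge share its index. A block $S$ with index $j$ has *scale* $\omega_S=K^{-3j}$, and $\omega_O=1$. With three further actions $\alpha,\beta,\delta$, the order of the actions is

$$\alpha\;<\;\text{left blocks by decreasing scale}\;<\;\beta\;<\;\text{right blocks by increasing scale}\;<\;\delta.$$

**Comparisons.** A *comparison* is a triple $(S,T,k)$, where $S$ and $T$ are blocks on opposite sides of $\beta$ and $k>0$. We use the following ones:

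- for each vertex $v$: $(O,v^-,2)$, $(v^-,O,2K^2)$, $(v^-,v^+,2)$ and $(v^+,v^-,2)$;
- for each edge $e=(v,v')$: $(e^-,v^+,2)$, $(v^+,e^-,2)$, $(e^+,v'^-,2)$ and $(v'^-,e^+,2)$.

Each comparison has two actions of its own. One is placed in $S$, farther from $\beta$ than the core of $S$. The other is placed in $T$, nearer to $\beta$ than the core of $T$. The order within blocks is otherwise arbitrary. There are no other actions, so $M=O(J)$.

**Clusters.** For real $x,y$, write

$$[x,y]=(-x,0,0,y),\qquad w(x)=(x-1,\;x+1,\;-x-1,\;1-x).$$

Partition the actions into *clusters*, and give each action a vector $\zeta_a\in\mathbb R^4$, as follows.

- The actions $\alpha,\beta,\gamma,\delta$ form a cluster, with
$$\zeta_\alpha=0,\quad\zeta_\beta=[2,\,-K-2\tau],\quad\zeta_\gamma=[-1,\,K+\tau^2],\quad\zeta_\delta=[1,\,-K-\tau+\tau^2].$$
- The two actions $a<b$ of a comparison $(S,T,k)$ form a cluster, with $\zeta_a=0$. If $S$ is left, $\zeta_b=[-1/\omega_S,\,k/\omega_T]$. If $S$ is right, $\zeta_b=[k/\omega_T,\,-1/\omega_S]$.
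- The cores $a<b$ of $e^-$ and $e^+$ form a cluster, with $\zeta_a=0$ and $\zeta_b=w(L)$.
- The core $a$ of each vertex block is a cluster by itself, with $\zeta_a=0$.

Number the clusters $1,2,\dots$, and let $t_a$ be the number of the cluster containing $a$. The dataset, before its columns are normalized, is

$$q_a=(1,1,1,1)+\varepsilon\,t_a\,w(B)+\varepsilon^4\zeta_a.\tag{3}$$

Here $\varepsilon=2^{-\ell J}$, where $\ell$ is an integer that does not depend on the graph. We take $\ell$ large enough for the last step of Section 5.3, and large enough that every entry in (3) is within $\rho=1/(2L)$ of 1. The dataset has full support and is computable in polynomial time.

### 5.2 Constructing a colouring from a solution

Let $u$ be a solution. Put $p_a=-u(a,1)$ and $r_a=u(a,4)$, so that $u_a\cdot[x,y]=xp_a+yr_a$. By (2), both $p$ and $r$ are strictly increasing. Rescale $u$ so that $r_\gamma-r_\beta=1$. For a pair $a<b$, write $\Delta p=p_b-p_a$ and $\Delta r=r_b-r_a$.

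If $a$ and $b$ lie in the same cluster, adding their two inequalities in (1) gives

$$(u_b-u_a)\cdot(\zeta_b-\zeta_a)\ge0.\tag{4}$$

**Claim 1.** *We have $r_\beta-r_\alpha\le6\tau$ and $p_\delta-p_\beta\le6\tau$.*

*Proof.* Let $P_1,P_2,P_3$ be the successive increments of $p$ along $\alpha,\beta,\gamma,\delta$, and let $R_1,1,R_3$ be those of $r$. Applying (4) to $(\alpha,\gamma)$, $(\beta,\delta)$ and $(\alpha,\delta)$ gives

$$\begin{aligned}P_1+P_2&\le(K+\tau^2)(R_1+1),\\P_2+P_3&\le(\tau+\tau^2)(1+R_3),\\(K+\tau-\tau^2)(R_1+1+R_3)&\le P_1+P_2+P_3.\end{aligned}$$

Their sum is $(\tau-2\tau^2)R_1+(K-2\tau^2)R_3+P_2\le3\tau^2$. Hence $R_1\le6\tau$ and $R_3\le1$. The second inequality now gives $P_2+P_3\le4\tau$. ∎

Consequently, whenever $a<\beta<b$,

$$0\le\Delta p-(p_\beta-p_a)\le6\tau,\qquad0\le\Delta r-(r_b-r_\beta)\le6\tau.\tag{5}$$

For a block $S$ with core $s$, let $\xi_S=(p_\beta-p_s)/\omega_S$ if $S$ is left, and $\xi_S=(r_s-r_\beta)/\omega_S$ if $S$ is right. Note that $\xi_O=1$, and that $6\tau\le0.01\,\omega_S$ for every block.

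**Claim 2.** *Every block has $\xi_S\ge0.1$, and every comparison $(S,T,k)$ satisfies $\xi_S\le1.1\,k\,\xi_T$.*

*Proof.* Let $a<b$ be the actions of the comparison, and suppose that $S$ is left. Then (4) reads $\Delta p/\omega_S\le k\,\Delta r/\omega_T$. By (5) and the positions of $a$ and $b$ relative to the cores,

$$\Delta p\ge\omega_S\xi_S,\qquad\Delta r\le\omega_T\xi_T+6\tau.$$

Hence $\xi_S\le k(\xi_T+0.01)$. If $S$ is right, the same follows with $p$ and $r$ interchanged.

Starting from $\xi_O=1$, these inequalities give in turn $\xi_{v^-}\ge0.49$, then $\xi_{v^+},\xi_{e^+}\ge0.235$, and then $\xi_{e^-}\ge0.1075$. So every block $T$ has $\xi_T\ge0.1$, and therefore $\xi_T+0.01\le1.1\,\xi_T$. ∎

The next claim is the only place where we use the SCP beyond (2).

**Claim 3.** *For each edge $e$, one of $\xi_{e^-}$ and $\xi_{e^+}$ is at least $L/2.2$ times the other.*

*Proof.* Let $a<b$ be the two cores. Put $d=u_b-u_a$, $\Sigma=\Delta p+\Delta r$ and $\kappa=(L-1)/(L+1)$. Inequality (4) reads $d(2)-d(3)\ge\kappa\Sigma$.

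If $d(2)\le0$, then $d(3)\le-\kappa\Sigma$, and

$$0\le q_b\cdot d\le-(1-\rho)\Delta p-(1-\rho)\kappa\Sigma+(1+\rho)\Delta r.$$

This gives $2\Delta p\le(1-\kappa+2\rho)\Sigma\le3\Sigma/L$.

If $d(2)>0$, then $d(3)>0$ by single crossing, so $d(2)\ge\kappa\Sigma$. Then

$$0\ge q_a\cdot d\ge-(1+\rho)\Delta p+(1-\rho)\kappa\Sigma+(1-\rho)\Delta r,$$

which gives $2\Delta r\le3\Sigma/L$.

In both cases, one of $\Delta p$ and $\Delta r$ is at least $L/2$ times the other. Let $\omega$ be the common scale of the two blocks. By (5) and Claim 2, $\Delta p/\omega\in[\xi_{e^-},1.1\,\xi_{e^-}]$ and $\Delta r/\omega\in[\xi_{e^+},1.1\,\xi_{e^+}]$. The claim follows. ∎

Let $e=(v,v')$. By Claim 2, the values of $\xi$ differ by a factor of at most $2.2$ on each of the pairs $(v^-,v^+)$, $(v^+,e^-)$ and $(e^+,v'^-)$. So $\xi_{v^-}$ and $\xi_{v'^-}$ differ by a factor of at least $L/2.2^4$, which exceeds $\Lambda=L/24$. The comparisons with $O$ give, for every vertex,

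$$1\le3\xi_{v^-}\le9K^2=81L^2<\Lambda^3.$$

Therefore $v\mapsto\lfloor\log_\Lambda(3\xi_{v^-})\rfloor$ is a proper colouring with values in $\{0,1,2\}$.

### 5.3 Constructing a solution from a colouring

Let $\chi$ be a proper colouring with values in $\{0,1,2\}$. Extend it to blocks by $\chi(O)=0$ and $\chi(v^\pm)=\chi(v)$, and, for $e=(v,v')$, by $\chi(e^-)=\chi(v)$ and $\chi(e^+)=\chi(v')$. We now *define* points $(p_a,r_a)$ by the table below, and use $\Delta p,\Delta r$ for their increments.

| $a$ | $\alpha$ | in a left block $S$ | $\beta$ | in a right block $S$ | $\delta$ |
|---|---|---|---|---|---|
| $(p_a,r_a)$ | $(-K,0)$ | $(-\omega_SK^{\chi(S)},0)$ | $(0,0)$ | $(0,\omega_SK^{\chi(S)})$ | $(\tau,1)$ |

**Claim 4.** *For $a<b$, the increments $\Delta p$ and $\Delta r$ are nonnegative. Either both vanish, or one exceeds $B$ times the other.*

*Proof.* For a block with index $j$, the number $\omega_SK^{\chi(S)}$ is a power of $K$ with exponent in $\{-3j,-3j+1,-3j+2\}$. These sets of exponents are disjoint and negative, so $p$ and $r$ are nondecreasing.

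If $b\le\beta$, or if $\beta\le a<b<\delta$, then one increment is zero. If $a<\beta<b<\delta$, both increments are powers of $K$. They are distinct powers, because the only blocks that share an index are the two blocks of an edge, and these have different colours. Since $K>B$, the claim holds for these pairs.

Finally, let $b=\delta$. If $a=\alpha$, the increments are $(K+\tau,1)$. If $\alpha<a\le\beta$, then $\Delta p\le1/K+\tau<1/B$ and $\Delta r=1$. If $a$ is in a right block other than $O$, then $\Delta p=\tau$ and $\Delta r\ge1-1/K$. If $a\in O$, the increments are $(\tau,0)$. ∎

Put

$$E=\Big(-1,\tfrac B{B+1},\tfrac1{B+1},0\Big),\qquad F=\Big(0,-\tfrac1{B+1},-\tfrac B{B+1},1\Big),\qquad\bar u_a=p_aE+r_aF.$$

Both $E$ and $F$ are orthogonal to $(1,1,1,1)$ and to $w(B)$. Moreover,

$$\bar u_b-\bar u_a=\Big(-\Delta p,\;\frac{B\Delta p-\Delta r}{B+1},\;\frac{\Delta p-B\Delta r}{B+1},\;\Delta r\Big).\tag{6}$$

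By Claim 4, either this vector is zero or its two middle entries have the same strict sign.

**Claim 5.** *There are numbers $c_a$ such that $c_b+\bar u_b\cdot\zeta_b>c_a+\bar u_a\cdot\zeta_b$ for all distinct $a,b$ in the same cluster.*

*Proof.* A cluster of two actions $a<b$ has $\zeta_a=0$. It suffices to show that $D=(\bar u_b-\bar u_a)\cdot\zeta_b$ is positive, for then $c_a=0$ and $c_b=-D/2$ work. For a comparison, $D=kK^{\chi(T)}-K^{\chi(S)}>0$. For the cores of an edge, (6) gives

$$D=\frac{2(B-L)(\Delta p+\Delta r)}{B+1}>0.$$

For the remaining cluster, take $(c_\alpha,c_\beta,c_\gamma,c_\delta)=(0,-K,-\tau^2/2,-\tau^2/2)$. The values of $c_a+(\bar u_a-\bar u_\alpha)\cdot\zeta_b$ are as follows.

| | $a=\alpha$ | $a=\beta$ | $a=\gamma$ | $a=\delta$ |
|---|---|---|---|---|
| $b=\alpha$ | $0$ | $-K$ | $-\tau^2/2$ | $-\tau^2/2$ |
| $b=\beta$ | $0$ | $K$ | $K-2\tau-\tau^2/2$ | $K-\tau^2/2$ |
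| $b=\gamma$ | $0$ | $-2K$ | $\tau^2/2$ | $\tau^2/2-\tau$ |
| $b=\delta$ | $0$ | $0$ | $\tau^2/2-\tau$ | $\tau^2/2$ |

In each row the diagonal entry is strictly the largest. ∎

We make two small corrections to $\bar u$. The first makes the crossings strict. The second is a quadratic scoring rule for the cluster number, which deters deviations between clusters. Let $h_0=(0,\frac12,\frac12,0)$ and $h_1=(0,1,-1,0)/(2B+2)$, and define

$$u_a=\bar u_a+\varepsilon\,a\,(KE+F)+\varepsilon^2t_ah_1+\Big(\varepsilon^4c_a-\tfrac12\varepsilon^3t_a^2\Big)h_0.$$

*Single crossing.* Let $a<b$. The first entry of $u_b-u_a$ is $-\Delta p-\varepsilon(b-a)K<0$, and the last is $\Delta r+\varepsilon(b-a)>0$. If (6) is nonzero, the two middle entries of $u_b-u_a$ have the same strict sign for small $\varepsilon$. If (6) is zero, both are positive for small $\varepsilon$, because both middle entries of $KE+F$ are positive. So $u$ has the SCP.

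*Optimality.* From (3), $q_b\cdot h_0=1$ and $q_b\cdot h_1=\varepsilon t_b+\varepsilon^4\zeta_b\cdot h_1$. Using the orthogonality of $E$ and $F$ noted above, we obtain for all $a\ne b$

$$q_b\cdot(u_b-u_a)=\tfrac12\varepsilon^3(t_b-t_a)^2+\varepsilon^4\big[c_b-c_a+(\bar u_b-\bar u_a)\cdot\zeta_b\big]+O(\varepsilon^5).$$

If $a$ and $b$ lie in different clusters, the first term is positive. If they lie in the same cluster, the first term vanishes and the second is positive by Claim 5. So (1) holds strictly for small $\varepsilon$.

*The size of $\varepsilon$.* Each quantity whose sign we used is a polynomial in $\varepsilon$ of degree at most six. Its coefficients are rational numbers with $O(J)$ bits, uniformly in the graph and in $\chi$. So there is an absolute constant $\ell_0$ such that every nonzero coefficient has absolute value in $[2^{-\ell_0J},2^{\ell_0J}]$. For $0<\varepsilon\le2^{-2\ell_0J-2}$, such a polynomial has the sign of its lowest nonzero coefficient. It therefore suffices to take $\ell\ge2\ell_0+2$.

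The dataset (3) is thus SC-rationalizable if and only if the graph is 3-colourable. This proves part 4 and completes the proof of Theorem 1. ∎

The construction also has a consequence that needs no assumption from complexity theory.

**Corollary 1.** *For every $N\ge4$ and every $k$, there is a full support dataset with $N$ states that is not SC-rationalizable, although every submatrix formed by at most $k$ of its rows is.*

*Proof.* Apply the construction to a wheel whose rim is an odd cycle with more than $k$ edges. This graph is not 3-colourable. Any $k$ actions miss both blocks of some rim edge $e$, and the graph without $e$ has a proper 3-colouring. In Section 5.3, the fact that the ends of $e$ have different colours is used only for pairs of actions in $e^-\times e^+$. So that section gives a solution on the chosen actions. Lemma 4 extends the example to $N>4$. ∎

## 6 Ordered Information

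We now restore the hypothesis on information. The equivalence of (i) and (iii) below is Bhatt's theorem, stated for the strict SCP and without his assumption on tie-breaking. Condition (ii) shows that the hypothesis on unobserved signals can be replaced by one on the data.

**Theorem 2.** *For any dataset, the following are equivalent.*

- *(i) It is SC-rationalizable with an MLR-ordered information structure.*
- *(ii) It is SC-rationalizable, and any two of its rows are comparable under $\succeq$.*
- *(iii) It is MLR-ordered.*
- *(iv) It is generated by an MLR-ordered information structure and an optimal choice rule for a utility $u(a,\theta)=a\theta-h(a)$ with $h$ convex.*

*Proof.* See Appendix C. ∎

A failure of the MLR test can now be attributed. If the data contain a reversal, single crossing is rejected whatever the DM knows. If they fail the MLR test but pass the test in part 1 of Theorem 1, the failure can be explained by information alone.

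## 7 Discussion

**Ties.** The change between three and four states does not depend on our convention about indifference. Suppose that the SCP is replaced by its weak version, and that no two actions have identical payoffs in every state. For full support data, (2) still holds: $d(1)\ge0$ would give $d\ge0$ and hence $q_a\cdot d>0$, while $d(N)\le0$ would give $d\le0$ and hence $q_b\cdot d<0$. The three-state test is therefore unchanged. Section 5.2 uses only (2) and the implication from $d(2)>0$ to $d(3)>0$, so the four-state problem remains NP-hard. It also remains NP-hard if every chosen action must be uniquely optimal, since the utility in Section 5.3 has this property.

**Ordinal and cardinal complementarity.** The utility in Theorem 2(iv) has strictly increasing differences. With MLR-ordered information, that cardinal property therefore has the same empirical content as single crossing. With unrestricted information, strictly increasing differences is a system of linear inequalities in $u$, so it can be tested in polynomial time for any number of states and any rational prior. The hardness in Theorem 1 is specific to the ordinal property.

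## Appendix A. Rationalizability and Repeated States

The first lemma is the argument of Caplin and Martin (2015, Theorem 1), with the SCP carried along.

**Lemma 3.** *A dataset is SC-rationalizable if and only if some $u$ with the SCP satisfies (1).*

*Proof.* Given a utility $\tilde u$, put $u(a,\theta)=\mu_0(\theta)\tilde u(a,\theta)$. Then $u$ has the SCP if and only if $\tilde u$ does. Action $a$ is optimal for $\tilde u$ at signal $s$ if and only if $m_s\cdot(u_a-u_b)\ge0$ for all $b$. Summing these inequalities with weights $C(a|s)$ gives (1). Conversely, given (1), use the chosen actions as signals, with $m_a=q_a$, and let the DM follow the signal. ∎

**Lemma 4.** *Let $q$ have full support, and let $q'$ be obtained from it by repeating the last column. Then $q'$ has a solution if and only if $q$ does.*

*Proof.* Given a solution for $q$, use the payoffs $u(\cdot,N)/2$ in both copies of the last state. This preserves (1). It preserves the SCP because $u(\cdot,N)$ is strictly increasing by (2).

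Given a solution for $q'$, add the payoffs in the last two states. This preserves (1). If a payoff difference is nonnegative in a state below $N$, then it is positive in both copies, and so is its sum. Hence the SCP is preserved. ∎

## Appendix B. Proof of Proposition 1

If $N=2$, any two rows are comparable, and linearly dependent rows are comparable in both directions. A dataset with no reversal is therefore MLR-ordered, and Theorem 2 applies.

Now let $q$ have full support and no reversal. For $t<N$, let $Z_t$ be the open set of vectors that are negative in the states up to $t$ and positive in the others. Its members are single crossing.

Suppose that $I$ and $I'$ are sets of actions with $o_a(t)<x<o_b(t)$ for all $a\in I$ and $b\in I'$. The vector with $-x$ in state $t$, $1$ in state $t+1$ and $0$ elsewhere lies in the closure of $Z_t$. Perturbing it gives $d\in Z_t$ with

$$q_a\cdot d<0<q_b\cdot d\qquad(a\in I,\ b\in I').\tag{7}$$

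*Two actions.* We need a single crossing $d$ with $q_1\cdot d\le0\le q_2\cdot d$. If $o_1(t)<o_2(t)$ for some $t$, use (7). Otherwise the rows are proportional. Then take $d(\theta)=\theta-x$, with $x$ chosen so that $q_1\cdot d=0$.

*Three actions, with $q_1$ and $q_3$ not proportional.* Choose $t$ with $o_1(t)<o_3(t)$. Then $o_2(t)<o_3(t)$ or $o_1(t)<o_2(t)$.

In the first case, take $d$ from (7) with $I=\{1,2\}$ and $I'=\{3\}$. Let $d'$ solve the two-action problem for actions 1 and 2, and put $(u_1,u_2,u_3)=(0,\eta d',d)$. In the second case, take $I=\{1\}$ and $I'=\{2,3\}$. Let $d'$ solve the problem for actions 2 and 3, and put $(u_1,u_2,u_3)=(-d,0,\eta d')$. Since $Z_t$ is open and (7) is strict, $u$ is a solution for small $\eta>0$.

*Three actions, with $q_1$ and $q_3$ proportional.* It suffices to find a single crossing $d$ orthogonal to $q_1$ and $q_2$, for then $u_a=a\,d$ is a solution. If $q_2$ is proportional to $q_1$, this was done above.

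Otherwise, since neither $(1,2)$ nor $(2,3)$ is a reversal, the ratio $\phi=q_2/q_1$ is neither nonincreasing nor nondecreasing. So there are states $i<j<k$ such that $\phi(i)-\phi(j)$ and $\phi(k)-\phi(j)$ have the same strict sign. Choose $d$ negative below $j$ and positive above $j$. In the sum

$$\sum_{\theta\ne j}q_1(\theta)\,[\phi(\theta)-\phi(j)]\,d(\theta),$$

the terms for $i$ and $k$ have opposite strict signs. Enlarging $|d(i)|$ or $d(k)$ therefore makes the sum zero. Now choose $d(j)$ so that $q_1\cdot d=0$. The sum equals $q_2\cdot d-\phi(j)\,q_1\cdot d$, so $q_2\cdot d=0$ as well. The vector $d$ is single crossing whatever the value of $d(j)$. ∎

## Appendix C. Proof of Theorem 2

*(i) implies (iii).* Absorb the prior into $u$ as in Lemma 3. Let $a<b$ and $d=u_b-u_a$. Suppose that $a$ is chosen at signal $s$ and $b$ at signal $s'$. Then $m_s\cdot d\le0\le m_{s'}\cdot d$. The two likelihood vectors are comparable, and if $m_s\succeq m_{s'}$ they are proportional by Lemma 1. So $m_{s'}\succeq m_s$ in every case. The inequalities defining $\succeq$ are bilinear. Summing them with weights $C(b|s')C(a|s)$ gives $q_b\succeq q_a$.

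*(iii) implies (iv).* We use the standard construction from one-dimensional screening (see Rochet, 1987). Take the chosen actions as signals, with $m_a=q_a$. This information structure is MLR-ordered, so the posterior means $x_a$ of $\theta$ are nondecreasing. Extend them to a nondecreasing sequence on all of $A$, and define a convex $h$ by $h(1)=0$ and $h(k)-h(k-1)=(x_{k-1}+x_k)/2$. At signal $a$, the expected gain from replacing action $k-1$ by action $k$ is $x_a-(x_{k-1}+x_k)/2$. This is nonnegative for $k\le a$ and nonpositive for $k>a$. Hence $a$ is optimal.

*(iv) implies (i).* The differences $u_b-u_a$, for $a<b$, are strictly increasing in $\theta$.

Finally, (i) and (iii) together give (ii). Under (ii) there is no reversal, by Lemma 1, so comparability of the rows gives (iii). ∎

## References

Apesteguia, J., M. A. Ballester and J. Lu (2017). Single-crossing random utility models. *Econometrica* 85, 661–674.

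Athey, S. (2002). Monotone comparative statics under uncertainty. *Quarterly Journal of Economics* 117, 187–223.

Bhatt, T. R. (2025). Testing single crossing property with stochastic choice data. arXiv:2504.03985, version of September 2025.

Caplin, A. and D. Martin (2015). A testable theory of imperfect perception. *Economic Journal* 125, 184–202.

Doval, L., R. Eilat, T. Liu and Y. Zhou (2024). Revealed information. arXiv:2411.13293.

Echenique, F. (2014). Testing for separability is hard. arXiv:1401.4499.

Elkind, E., P. Faliszewski, M. Lackner and S. Obraztsova (2015). The complexity of recognizing incomplete single-crossing preferences. *Proceedings of AAAI 2015*.

Gale, D. (1960). *The Theory of Linear Economic Models*. McGraw-Hill.

Garey, M. R., D. S. Johnson and L. Stockmeyer (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science* 1, 237–267.

Karlin, S. and H. Rubin (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics* 27, 272–299.

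Lazzati, N., J. K.-H. Quah and K. Shirai (2018). Nonparametric analysis of monotone choice. Working paper.

McLennan, A. (2002). Ordinal efficiency and the polyhedral separating hyperplane theorem. *Journal of Economic Theory* 105, 435–449.

Milgrom, P. and C. Shannon (1994). Monotone comparative statics. *Econometrica* 62, 157–180.

Quah, J. K.-H. and B. Strulovici (2012). Aggregating the single crossing property. *Econometrica* 80, 2333–2348.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16, 191–200.
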